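\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,amsmath,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Trajectory-Adaptive Stopping Needs Averaging:\\ The Complexity of Certifying an Iterate of SGD}
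\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aolaritei, L\'evy, Bach and Jordan showed that stochastic gradient descent (SGD) on a $\mu$-strongly convex objective can certify the suboptimality of a weighted average of its iterates in terms of the observed gradient norms. The known bound $G$ on those norms enters only at lower order, and the error probability $\alpha$ only through its logarithm. We determine how far the averaging can be reduced. Let $\sigma\le G$ be the root-mean-square gradient norm. Up to logarithmic factors, the optimal expected time at which a deterministic rule can certify accuracy $\eps$ for an average of $k$ consecutive iterates is
\[
\frac{\sigma^2}{\mu\eps}+\frac{G}{\sqrt{\mu\eps}}+\frac{G\sigma}{\mu\eps\sqrt k}.
\]
For a randomized rule that returns a single iterate, it is
\[
\frac{G}{\sqrt{\mu\eps}}+\min\left\{\frac{G\sigma}{\mu\eps},\ \frac{\sigma^2}{\mu\eps\,\alpha^{1/2}}+\Bigl(\frac{G\sigma}{\mu\eps}\Bigr)^{2/3}\frac1{\alpha^{1/3}}\right\}.
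\]
The last iterate and the average, whose worst-case rates differ by a logarithm, are therefore polynomially far apart once guarantees adapt to the trajectory. Without averaging, the leading term must carry either the conservative bound $G$ or the factor $\alpha^{-1/2}$. This holds for every rule, for i.i.d.\ convex losses, and in polylogarithmic dimension. The matching rules do not know $\sigma$ and test only gradient norms and displacements.
\end{abstract}

\section{Introduction}

A worst-case analysis of SGD prescribes a number of iterations proportional to $G^2$, where $G$ bounds every stochastic gradient that could occur. The gradients that do occur are often much smaller. Aolaritei, L\'evy, Bach and Jordan \cite{ALBJ} turned this observation into valid stopping rules for strongly convex problems, including nonsmooth ones. The leading terms of their empirical Bernstein confidence sequences involve the realized gradient norms. The bound $G$ survives in a correction that decays faster, so an overestimate of $G$ is eventually forgotten.

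Their certificates cover the distance of the last iterate to the optimizer and the suboptimality of an average of the whole run. They do not cover the suboptimality of an iterate, or of an average of a few recent iterates, although these are common outputs. Worst-case theory suggests that the extension should be cheap, since the last iterate loses only a logarithmic factor, even with high probability \cite{SZ,HLPR}. A stopping rule also gets to choose which iterate it returns. We therefore ask:

\begin{center}
\emph{How much averaging does a trajectory-adaptive certificate of suboptimality need?}
\end{center}

The extension turns out to be polynomially expensive. The optimizer is a fixed point, and every gradient in the run carries evidence about it. The objective value at one iterate, by contrast, can be raised by a steep loss that is active nowhere else on the trajectory. The run then has one chance to sample that loss, and may miss it. We compute the cost of this obstruction and show that, up to logarithmic factors, it is the only additional cost.

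\subsection{Problem formulation}

We use the bounded-gradient setting of \cite{ALBJ} in its nondifferentiable form, with the stepsize used there for suboptimality. Let $\cX\subseteq\R^d$ be closed and convex. Starting from $x_1\in\cX$, projected SGD computes
\begin{equation}\label{eq:sgd}
x_{t+1}=\Pi_{\cX}(x_t-\eta_tg_t),\qquad \eta_t=\frac{2}{\mu(t+1)}.
\end{equation}
Let $\cF_t$ be generated by $x_1,g_1,\dots,g_t$.

\begin{assumption}[Strong convexity and bounded gradients]\label{ass:main}
The objective $f$ is $\mu$-strongly convex on $\cX$, with minimizer $x^\star$. For every $t$, almost surely, $\E[g_t\mid\cF_{t-1}]\in\partial f(x_t)$ and $\norm{g_t}\le G$.
\end{assumption}

Write
\[
\Delta_t\coloneqq f(x_t)-f(x^\star),\qquad Q_t\coloneqq\sum_{s=1}^t\norm{g_s}^2 .
\]
Let $\cP(G)$ be the class of instances, in all dimensions, that satisfy Assumption~\ref{ass:main}. Let $\cP(G,\sigma)$ be the subclass on which $\E Q_t\le\sigma^2t$ for all $t$. A trajectory-adaptive rule must be correct on $\cP(G)$ and should be fast on $\cP(G,\sigma)$.

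\begin{definition}[Valid stopping rule]
A \emph{rule with window $k$} knows $\mu,G,\cX,\eps,\alpha$ and observes the pairs $(x_t,g_t)$, together with a random seed independent of the run. It selects a stopping time $\tau\ge1$ and returns a convex combination $\widehat x$ of at most $k$ consecutive points among $x_1,\dots,x_\tau$. It is \emph{deterministic} if it ignores the seed. It is \emph{valid} if, on every instance in $\cP(G)$,
\[
\Prob\bigl(\tau<\infty,\ f(\widehat x)-f(x^\star)>\eps\bigr)\le\alpha .
\]
\end{definition}

The weights and the position of the window may depend on the data. Thus $k=1$ allows the rule to return any past iterate. The suboptimality rule of \cite[Theorem~3.8]{ALBJ} is valid and deterministic, with $k=\infty$. Define
\[
\mathsf T_k^{\mathrm{rand}}(\sigma)\coloneqq\inf_{\text{valid rules with window }k}\ \sup_{\cP(G,\sigma)}\E\tau,
\]
and define $\mathsf T_k^{\mathrm{det}}(\sigma)$ by restricting the infimum to deterministic rules. Throughout, $0<\sigma\le G$, $0<\eps\le G^2/\mu$ and $0<\alpha\le1/16$.

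\subsection{Contributions}

\begin{itemize}
\item[(i)] \textbf{The amount of averaging needed by deterministic rules.}
Up to logarithmic factors, $\mathsf T_k^{\mathrm{det}}(\sigma)$ equals
\begin{equation}\label{eq:phidet}
\Phi_k^{\mathrm{det}}(\sigma)\coloneqq\frac{\sigma^2}{\mu\eps}+\frac{G}{\sqrt{\mu\eps}}+\frac{G\sigma}{\mu\eps\sqrt k}
\end{equation}
(Theorem~\ref{thm:det}). For small $\eps$, the average in \cite{ALBJ} can therefore be shortened to about $G^2/\sigma^2$ iterates, and no further. The last term is already necessary for mean estimation.

\item[(ii)] \textbf{A polynomial price of confidence for single iterates.}
Every valid rule that returns an iterate, randomized or not, needs order $\frac{\sigma^2}{\mu\eps}\min\{G/\sigma,\alpha^{-1/2}\}$ iterations on an instance of polylogarithmic dimension (Theorem~\ref{thm:single}). No such rule can keep both features of \cite{ALBJ}: a leading term free of $G$, and logarithmic dependence on $1/\alpha$.

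\item[(iii)] \textbf{A matching randomized rule.}
Up to a power of $\log(eG/(\sigma\alpha))$, uniformly in $\eps$, $\mathsf T_1^{\mathrm{rand}}(\sigma)$ equals
\begin{equation}\label{eq:phirand}
\Phi^{\mathrm{rand}}(\sigma)\coloneqq\frac{G}{\sqrt{\mu\eps}}+\min\left\{\frac{G\sigma}{\mu\eps},\ \frac{\sigma^2}{\mu\eps\,\alpha^{1/2}}+\Bigl(\frac{G\sigma}{\mu\eps}\Bigr)^{2/3}\frac1{\alpha^{1/3}}\right\}
\end{equation}
(Theorem~\ref{thm:rand}). In particular, randomization can save a polynomial factor.
\end{itemize}

For example, suppose that $\sigma^2/(\mu\eps)=G/\sqrt{\mu\eps}=n$ and $\alpha\ge1/n$. Ignoring logarithms, the iteration counts are as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Horizon fixed in advance from $G$ & $n^2$\\
Best deterministic rule returning an iterate & $n^{3/2}$\\
Best randomized rule returning an iterate & $n/\sqrt\alpha$\\
Best rule returning an average & $n$\\
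\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

\noindent\textbf{Certified stopping.}
Observable confidence sequences for SGD were developed by Aolaritei and Jordan \cite{AJ} and in \cite{ALBJ}, which is the closest work. Bonnerjee and Ramdas \cite{BR} sharpen the envelopes of \cite{ALBJ} by mixtures and betting, and extend them to other algorithms. Our lower bounds apply to every construction of a certificate. We know of no earlier lower bound that separates iterates from averages in certified stopping.

\medskip
\noindent\textbf{Last iterates.}
For nonsmooth strongly convex objectives, the standard last iterate has worst-case error of order $\log t/t$ \cite{SZ,HLPR,LZ}. The logarithm disappears with horizon-dependent stepsizes \cite{JNN}, and remains for all predetermined anytime stepsizes \cite{deFeo}; see also \cite{KS}. Under second-moment assumptions, Ou, Paudice and Wang \cite{OPW} find a polynomial gap between expected and almost sure last-iterate rates. Peng, Tang and Jia \cite{PTJ} study time-uniform last-iterate bounds for clipped SGD. These results concern the error at a prescribed time or at all times. A stopping rule needs only one good iterate and can wait out any large gradient that it sees, so they do not limit it.

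\medskip
\noindent\textbf{Techniques.}
Hiding a large contribution on a rare event is the idea of Bahadur and Savage \cite{BS}, used for adaptivity lower bounds in stochastic optimization by Carmon and Hinder \cite{CH}. Steering a subgradient method with a maximum of linear functions goes back to Nemirovski and Yudin \cite{NY} and is used in \cite{HLPR}. Our upper bounds use the comparison with earlier iterates of Shamir and Zhang \cite{SZ}, the exponential inequality of Fan, Grama and Liu \cite{FGL}, and a level-set iteration in the manner of John and Nirenberg \cite{JN}. Displacements were used as a convergence diagnostic in \cite{PDF}.

\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:upper} gives the matching rules. Appendix~\ref{app:proofs} contains the proofs, which rely on two lemmas from Appendix~\ref{app:lemmas}.

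\medskip
\noindent\textbf{Notation.}
Intervals of times contain only integers, and $y_+=\max\{y,0\}$. The letter $C$ denotes a universal constant that may change between occurrences, and $y\lesssim z$ means $y\le Cz$.

\section{Lower Bounds}\label{sec:lower}

In this section $\cX$ is the ball of radius $G/(2\mu)$ about the origin. Every stochastic gradient is a subgradient of an i.i.d.\ $\mu$-strongly convex sample loss, so the results hold even if validity is required only for such oracles.

\subsection{Short averages in mean estimation}

Fix $T\ge1$, put $d=4T^2$ and $\gamma=\sigma/4$, and let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$. Consider
\begin{equation}\label{eq:mean}
f(x)=\frac\mu2\norm x^2,\qquad x_1=\frac\gamma\mu e_0,\qquad g_t=\mu x_t-\gamma u_t,
\end{equation}
where the $u_t$ are independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. The iterates are weighted sample means, and $\norm{g_t}\le\sigma$ always.

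\begin{theorem}[Lower bound for windows]\label{thm:window}
On the instance \eqref{eq:mean}, a valid rule with window $k$ has $\Prob(\tau\le T)\le1/2$ in each of the following cases:
\begin{itemize}
\item[(i)] the rule is deterministic and $T\le\dfrac{G\sigma}{600\,\mu\eps\sqrt k}$;
\item[(ii)] $T\le\dfrac1{600}\min\Bigl\{\dfrac{G\sigma}{\mu\eps\sqrt k},\ \Bigl(\dfrac{G\sigma}{\mu\eps}\Bigr)^{2/3}\alpha^{-1/3}\Bigr\}$;
\item[(iii)] $T\le\dfrac{\sigma^2}{33\,\mu\eps}$.
\end{itemize}
\end{theorem}

Part (iii) is the classical bound of \cite{NY}. For the other parts, a block of $\ell$ iterates protrudes from the rest of the run by a distance of order $\sigma\sqrt\ell/(\mu T)$. A hinge loss with slope of order $G$, sampled with probability of order $1/\ell$, can cover that block and go unobserved. It raises the objective there by order $G\sigma/(\mu T\sqrt\ell)$. A deterministic rule can be attacked at the block it will choose. A randomized rule must spread its choice over order $1/\alpha$ blocks, which is impossible once $\ell$ exceeds a multiple of $\alpha T$.

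\begin{corollary}[Confidence sequences for the last iterate]\label{cor:cs}
Suppose $U_t$ is a function of the first $t$ observations and $\Prob(\forall t:\Delta_t\le U_t)\ge1-\alpha$ on $\cP(G)$. On the instance \eqref{eq:mean}, with probability at least $7/8$,
\[
U_t>\frac{G\sigma}{600\,\mu t}\qquad\text{and}\qquad\Delta_t\le\frac{\sigma^2}{16\,\mu t}\qquad\text{for all }t\le T .
\]
\end{corollary}

The robustness to an overestimated $G$ reported in \cite[Section~5.5]{ALBJ} thus has no dimension-free analogue for this performance measure.

\subsection{Single iterates and the confidence level}

For fixed $\alpha$, the bound in Theorem~\ref{thm:window}(ii) grows only as $\eps^{-2/3}$. The next theorem puts the polynomial dependence on $\alpha$ in the leading term.

\begin{theorem}[Lower bound for single iterates]\label{thm:single}
For every $T\ge1$ there is an instance in $\cP(G,\sigma)$, of dimension at most $C\log^2(T+1)$, on which every valid rule with window $1$ has $\Prob(\tau\le T)\le1/2$ whenever
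\[
T\le\frac{\sigma^2}{102\,\mu\eps}\min\left\{\frac G\sigma,\ \frac1{\sqrt\alpha}\right\}.
\]
On this instance, for each $t\le T$, there is an event in $\cF_{t-1}$ of probability at least $1-2\alpha$ on which $\Delta_t\le\sigma^2/(12\mu t)$.
\end{theorem}

The second statement shows that the delay is a cost of certification, since most iterates are accurate long before any rule can stop. In the construction, each step reveals one coin flip, whose bias controls the suboptimality of that iterate alone. Coins with a common bias $2\alpha$ produce the same observations as a random mixture of fair coins and coins that never land heads. Whichever iterate the rule selects, it risks selecting a fair coin.

The remaining term in \eqref{eq:phidet} and \eqref{eq:phirand} comes from the standard rare-event argument.

\begin{proposition}[Lower bound from the range]\label{prop:range}
There is a one-dimensional instance in $\cP(G,\sigma)$ on which every valid rule, with any window, has $\Prob(\tau\le T)\le1/2$ for $T\le G/(6\sqrt{\mu\eps})$.
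\end{proposition}

\section{Matching Stopping Rules}\label{sec:upper}

Our rules try the guesses $\nu=G,G/2,G/4,\dots$ for the gradient scale. Each guess is tested during one epoch $(3T,4T]$, where $T$ is a power of two. Put $\eta\coloneqq1/(\mu T)$, so that
\begin{equation}\label{eq:eta}
\eta/3\le\eta_s\le\eta\quad\text{for }s\in(2T,4T],\qquad \eta_s\le2\eta\quad\text{for }s>T .
\end{equation}

\begin{definition}[Calm time]
Let $m\le2T$ be a power of two. A time $t\in(3T,4T]$ is \emph{$(\nu,m)$-calm} if
\begin{align}
\sum_{s=t-n+1}^t\norm{g_s}^2&\le\nu^2n&&\text{for }1\le n\le t,\label{eq:c1}\\
\norm{x_t-x_{t-n}}^2&\le\eta^2\nu^2n\log(em)&&\text{for }1\le n\le m.\label{eq:c2}
\end{align}
\end{definition}

Both conditions are observable. The first says that recent gradients are small on average. The second says that the iterates have moved about as slowly as a random walk with such gradients. Every time in the epoch is $(G,1)$-calm.

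\begin{lemma}[Most times are calm]\label{lem:calm}
Let $t$ be uniform on $(3T,4T]$ and independent of the run. On every instance in $\cP(G,\sigma)$, the probability that $t$ is not $(\nu,m)$-calm is at most $C\sigma^2/\nu^2$.
\end{lemma}

\subsection{A single iterate at a random time}

A calm iterate can be inaccurate, as the lower bounds show. The main estimate of this section bounds how often that happens.

\begin{proposition}[Accuracy at a random calm time]\label{prop:rand}
Let $G/\nu$ be a power of two, $m=\min\{2T,G^2/\nu^2\}$ and $\beta\in(0,1)$. For a sufficiently large universal $C$, define
\[
\cE(T,\nu,\beta)\coloneqq C\log^3\Bigl(\frac{eG}{\nu\beta}\Bigr)\left[\frac{\nu}{\mu T}\min\left\{G,\sqrt{\frac{\nu^2+G^2/T}{\beta}}\right\}+\frac{G^2}{\mu T^2}\right].
\]
If $t$ is uniform on $(3T,4T]$ and independent of the run, then on every instance in $\cP(G)$,
\[
\Prob\bigl(t\text{ is $(\nu,m)$-calm and }\Delta_t>\cE(T,\nu,\beta)\bigr)\le\beta .
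\]
\end{proposition}

For $i\ge0$, set
\begin{equation}\label{eq:levels}
\nu_i\coloneqq2^{-i}G,\qquad\alpha_i\coloneqq\frac{\alpha}{(i+1)(i+2)}.
\end{equation}
Let $T_i$ be the smallest power of two with $\cE(T_i,\nu_i,\alpha_i)\le\eps$, and draw $t_i$ uniformly from $(3T_i,4T_i]$. \emph{The randomized rule stops at the earliest $t_i$ that is $(\nu_i,\min\{2T_i,4^i\})$-calm and returns the current iterate.} Since $T_i\to\infty$, only finitely many tests precede any given time. The rule does not use $\sigma$.

\begin{theorem}[Complexity of certifying a single iterate]\label{thm:rand}
The randomized rule is valid, and
\[
\Phi^{\mathrm{rand}}(\sigma)\ \lesssim\ \mathsf T_1^{\mathrm{rand}}(\sigma)\ \lesssim\ \Phi^{\mathrm{rand}}(\sigma)\log^5\Bigl(\frac{eG}{\sigma\alpha}\Bigr).
\]
The rule attains the upper bound for all $\sigma$ simultaneously.
\end{theorem}

\subsection{Short averages without randomization}

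For $t\in(3T,4T]$, let $\bar x_{t,k}$ be the average of the last $\min\{k,T\}$ iterates up to $x_t$, with weights proportional to the stepsizes.

\begin{proposition}[Accuracy at all calm times]\label{prop:det}
Let $\nu>0$ and $\beta\in(0,1)$. For a sufficiently large universal $C$, define
\[
\cE_k(T,\nu,\beta)\coloneqq C\log^3\Bigl(\frac{eT}{\beta}\Bigr)\left[\frac{\nu^2}{\mu T}+\frac{G\nu}{\mu T\sqrt k}+\frac{G^2}{\mu T^2}\right].
\]
On every instance in $\cP(G)$, with probability at least $1-\beta$, every $(\nu,T)$-calm time $t\in(3T,4T]$ satisfies $f(\bar x_{t,k})-f(x^\star)\le\cE_k(T,\nu,\beta)$.
\end{proposition}

Keep the levels \eqref{eq:levels}. For $i\ge1$, let $T_i$ now be the smallest power of two with $\cE_k(T_i,\nu_i,\alpha_i)\le\eps$. Let $T_0$ be the smallest power of two with $\cE(T_0,G,\alpha_0/T_0)\le\eps$. \emph{The deterministic rule stops at the first time $t$ that is $(\nu_i,T_i)$-calm in the epoch of some level $i\ge1$, and returns the corresponding $\bar x_{t,k}$. If it has not stopped by time $4T_0$, it stops there and returns $x_{4T_0}$.}

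\begin{theorem}[Complexity of deterministic certification]\label{thm:det}
For every $k$, the deterministic rule is valid, and
\[
\Phi_k^{\mathrm{det}}(\sigma)\ \lesssim\ \mathsf T_k^{\mathrm{det}}(\sigma)\ \lesssim\ \Phi_k^{\mathrm{det}}(\sigma)\log^4\Bigl(\frac{eG^2}{\sigma\alpha\sqrt{\mu\eps}}\Bigr).
\]
The rule attains the upper bound for all $\sigma$ simultaneously.
\end{theorem}

\begin{remark}[Scope]
As in \cite{ALBJ}, rules observe the run \eqref{eq:sgd} and make no further oracle calls. Validity on nonsmooth objectives matters: for an interior optimizer, a known smoothness constant turns the distance certificate of \cite{ALBJ} into one for $\Delta_t$. We have not optimized the logarithmic factors. We leave open the complexity in fixed dimension, and that of randomized rules with $k>1$, where our bounds need not match.\hfill$\clubsuit$
\end{remark}

\begin{thebibliography}{99}\small
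\bibitem{AJ} L.~Aolaritei and M.~I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123, 2025.
\bibitem{ALBJ} L.~Aolaritei, L.~L\'evy, F.~Bach, and M.~I. Jordan. Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.
\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem{BR} S.~Bonnerjee and A.~Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.
\bibitem{CH} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. In \emph{COLT}, 2024.
\bibitem{deFeo} F.~de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.
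\bibitem{FGL} X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 20, 2015.
\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019.
\bibitem{JN} F.~John and L.~Nirenberg. On functions of bounded mean oscillation. \emph{Communications on Pure and Applied Mathematics}, 14, 1961.
\bibitem{KS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
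\bibitem{LZ} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{ICLR}, 2024.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OPW} W.~Ou, A.~Paudice, and X.~Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
\bibitem{PTJ} Y.~Peng, Z.~Tang, and W.~Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.
\bibitem{PDF} S.~Pesme, A.~Dieuleveut, and N.~Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. arXiv:2007.00534, 2020.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\end{thebibliography}

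\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:lower}}

\subsubsection{Proof of Theorem~\ref{thm:window}}

On the instance \eqref{eq:mean} the projection is inactive, and induction gives
\begin{equation}\label{eq:meaniter}
x_t=\frac{2\gamma}{\mu t(t-1)}\sum_{s=1}^{t-1}s\,u_s,\qquad t\ge2 .
\end{equation}
The vectors $u_1,\dots,u_T$ are orthonormal except with probability at most $T^2/(2d)=1/8$. Fix an orthonormal realization $\omega$, with its observations $(x_t,g_t)_{t\le T}$. Let $\Prob_\omega$ denote probability over the seed when the rule is given these observations.

\medskip\noindent\textbf{A direction that exposes a block.}
Let $\ell$ be an integer with $\min\{k,T\}\le\ell\le T$, and let $B_i=((i-1)\ell,i\ell]\cap[1,T]$ for every integer $i$. For $1\le i\le\lceil T/\ell\rceil$, put
\[
J_i=B_{i-2}\cup B_{i-1}\cup B_i,\qquad J_i'=B_{i+1}\cup B_{i+2}\cup B_{i+3},\qquad v_i=e_0+\sum_{s\in J_i}u_s-\sum_{s\in J_i'}u_s .
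\]
Then $\norm{v_i}^2\le7\ell$. If $t\in B_{i-1}\cup B_i$ and $t\ge2$, the set $J_i$ contains the $\min\{\ell,t-1\}$ largest integers below $t$, whose mean is at least $t/2$. Together with $\inner{v_i}{x_1}=\gamma/\mu$, this gives
\begin{equation}\label{eq:height}
\inner{v_i}{x_t}\ge\frac{\gamma\ell}{\mu T}\qquad\text{for all }t\in B_{i-1}\cup B_i .
\end{equation}
If $t\ge2$ precedes $J_i$, then $\inner{v_i}{x_t}=0$. If $(i+3)\ell<t\le T$, then $\inner{v_i}{x_t}<0$, because $J_i'$ then has $3\ell$ elements, all larger than those of $J_i$. Hence $\inner{v_i}{x_t}>0$ for at most $7\ell$ times $t\le T$.

\medskip\noindent\textbf{An alternative instance.}
Keep $\cX$ and $x_1$, and consider the sample loss
\[
F(x;z)=\frac\mu2\norm x^2+\gamma\max_{s\le T}\inner{-u_s}{x}+z\,\frac G4\,\frac{\inner{v_i}{x}_+}{\norm{v_i}},\qquad z\sim\mathrm{Bernoulli}\Bigl(\frac1{14\ell}\Bigr),
\]
with mean $\tilde f$. Its subgradients on $\cX$ have norm at most $G/2+G/4+G/4$. The points $x_1,\dots,x_T$ are distinct, $\inner{u_s}{x_t}\ge0$ for all $s$, and $\inner{u_t}{x_t}=0$. We may therefore select $-\gamma u_t$ as the subgradient of the second term at $x_t$. For the third term we select $0$ wherever $\inner{v_i}{x}\le0$.

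With probability at least $1/2$, the sample $z$ is zero at all times $t\le T$ with $\inner{v_i}{x_t}>0$. In that case SGD on this instance reproduces the observations of $\omega$ up to time $T$.

Let $E_i$ be the event that $\tau\le T$ and $\widehat x$ lies in the convex hull of $\{x_t:t\in B_{i-1}\cup B_i\}$. The second term of $F$ vanishes on this hull, and $\tilde f(0)=0$. By \eqref{eq:height}, on $E_i$,
\[
\tilde f(\widehat x)-\min_{\cX}\tilde f\ \ge\ \frac1{14\ell}\cdot\frac G4\cdot\frac{\gamma\ell}{\mu T\sqrt{7\ell}}\ >\ \frac{G\sigma}{600\,\mu T\sqrt\ell}.
\]
Validity therefore implies
\begin{equation}\label{eq:block}
\Prob_\omega(E_i)\le2\alpha\qquad\text{whenever}\qquad T\sqrt\ell\le\frac{G\sigma}{600\,\mu\eps}.
\end{equation}
The events $E_i$ cover $\{\tau\le T\}$, since $\ell\ge\min\{k,T\}$.

\medskip\noindent\textbf{The three cases.}
For (i), take $\ell=\min\{k,T\}$. For a deterministic rule each $\Prob_\omega(E_i)$ is $0$ or $1$, so \eqref{eq:block} gives $\Prob_\omega(\tau\le T)=0$.

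For (ii), take $\ell=\max\{\min\{k,T\},\lceil8\alpha T\rceil\}$. Then $\ell\le T$ and $\ell\le\max\{k,16\alpha T\}$, so the condition in \eqref{eq:block} holds. Thus
\[
\Prob_\omega(\tau\le T)\le2\alpha\lceil T/\ell\rceil\le\tfrac14+2\alpha\le\tfrac38 .
\]

For (iii), delete the third term of $F$. The run now reproduces $\omega$ surely, and $\tilde f\ge0$ on the convex hull of $x_1,\dots,x_T$. At the point $\frac{\gamma}{\mu T}\sum_{s\le T}u_s\in\cX$, the objective equals $-\sigma^2/(32\mu T)<-\eps$. Hence $\Prob_\omega(\tau\le T)\le\alpha$.

In each case, adding $1/8$ for the realizations that are not orthonormal gives $\Prob(\tau\le T)\le1/2$.\qed

\subsubsection{Proof of Corollary~\ref{cor:cs}}

Fix an orthonormal realization and $t\le T$, and put $\eps=G\sigma/(600\mu t)$. The rule that returns the first $x_s$ with $U_s\le\eps$ is valid and deterministic. The proof of Theorem~\ref{thm:window}(i), with horizon $t$ and $k=1$, shows that it does not stop by time $t$ on this realization. So $U_t>\eps$. By \eqref{eq:meaniter}, $\Delta_t=\gamma^2(2t-1)/(3\mu t(t-1))\le\gamma^2/(\mu t)$ for $t\ge2$, and $\Delta_1=\gamma^2/(2\mu)$.\qed

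\subsubsection{Proof of Theorem~\ref{thm:single}}

Put
\[
n=T+1,\qquad\gamma=\sigma/6,\qquad q=2\alpha,\qquad K=\min\{G/6,\gamma/\sqrt q\}.
\]

\noindent\textbf{Directions.}
Group the indices $1,\dots,n$ by their residue modulo $3$ and by the value of $\lfloor\log_2t\rfloor$. We choose unit vectors $u_1,\dots,u_n$ such that vectors in different groups are orthogonal, and $0\le\inner{u_s}{u_t}\le1/4$ for distinct $s,t$ in the same group.

To do so, draw $n$ independent uniform words of length $N=\lceil64\log n\rceil$ over eight letters. By Hoeffding's inequality, two words agree in more than $N/4$ places with probability at most $e^{-N/32}\le n^{-2}$. Some choice therefore has no such pair. Encode each word by its normalized indicator vector in $\R^{8N}$, and give each group its own copy of $\R^{8N}$. The total dimension is at most $C\log^2n$. Set $u_0=u_{n+1}=0$.

\medskip\noindent\textbf{Losses.}
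For $1\le t\le n$ and $y\in\{0,1\}$, define
\[
w_{t,y}=\gamma u_t-Ky\,u_{t-1},\qquad b_{t,y}=\frac{t-1}{t}\,w_{t,y}-\gamma u_{t+1},\qquad x_{t,y}=\frac{2}{\mu t}\,w_{t,y},
\]
and let $h(x)=\max\{0,\max_{t,y}\inner{b_{t,y}}{x}\}$. Given $p\in[0,1]^T$, let $z\in\{0,1\}^T$ have independent $\mathrm{Bernoulli}(p_t)$ coordinates, and put
\[
F(x;z)=\frac\mu2\norm x^2+h(x)+K\max_{t\le T}\ z_t\Bigl(\inner{u_t}{x}-\frac{\gamma}{\mu t}\Bigr)_+,\qquad f_p=\E F(\cdot\,;z).
\]
Each $f_p$ is nonnegative and vanishes at the origin. All the points $x_{t,y}$ lie in $\cX$. On $\cX$, the subgradients of $F$ have norm at most $G/2+\sqrt{2\gamma^2+K^2}+K\le G$.

We claim that $b_{t,y}\in\partial h(x_{t,y})$. For $t=1$, the vector $u_1$ is orthogonal to all the others, so every piece of $h$ is nonpositive at $w_{1,y}=\gamma u_1$, and $\inner{b_{1,y}}{w_{1,y}}=0$. For $t\ge2$,
\[
\inner{b_{t,y'}}{w_{t,y}}=\frac{t-1}t(\gamma^2+K^2yy').
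\]
This is maximized by $y'=y$, where it is at least $(\gamma^2+K^2y)/2$. For $s\ne t$, dropping nonpositive terms gives
\[
\inner{b_{s,y'}}{w_{t,y}}\le\gamma^2\inner{u_s}{u_t}+K^2y\inner{u_{s-1}}{u_{t-1}}+\gamma Ky\inner{u_{s+1}}{u_{t-1}} .
\]
If $s\equiv t\pmod3$, the last term vanishes and the sum is at most $(\gamma^2+K^2y)/4$. Otherwise the first two terms vanish and the sum is at most $\gamma Ky\le(\gamma^2+K^2y)/2$. This proves the claim.

At $x_{t,y}$ with $t\le T$, the $t$-th hinge has argument $\gamma/(\mu t)$. For every $t\le n$, each hinge with $s\ne t$ has a negative argument at $x_{t,y}$. Indeed, $\inner{u_s}{x_{t,y}}\le\frac{2\gamma}{\mu t}\inner{u_s}{u_t}$. The right side is zero unless $s$ and $t$ share a group, in which case $s<2t$ and it is at most $\gamma/(2\mu t)<\gamma/(\mu s)$.

\medskip\noindent\textbf{The run.}
Start from $x_{1,0}$. Select the subgradient $b_{t,y}$ of $h$ at $x_{t,y}$, and $0$ at the origin. For $t\le T$, let $\zeta_t$ be the $t$-th coordinate of the $t$-th sample, and put $\zeta_0=\zeta_n=0$. If $x_t=x_{t,y}$, then $g_t=\mu x_t+b_{t,y}+K\zeta_tu_t$, and
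\[
x_t-\eta_tg_t=\frac{2}{\mu(t+1)}\bigl(\gamma u_{t+1}-K\zeta_tu_t\bigr).
\]
By induction, $x_t=x_{t,\zeta_{t-1}}$ for $t\le n$, and $x_t=g_t=0$ afterwards. The observations are thus a fixed function of the independent variables $\zeta_t\sim\mathrm{Bernoulli}(p_t)$. Moreover,
\begin{equation}\label{eq:coin}
f_p(x_t)\ge\frac{p_tK\gamma}{\mu T},\qquad t\le T .
\end{equation}

The instance of the theorem is $p\equiv q$; denote its law by $\Prob_0$. Since $u_{t-1},u_t,u_{t+1}$ are orthogonal,
\[
\norm{g_t}^2\le(2\gamma+K\zeta_t)^2+4K^2\zeta_{t-1}+\gamma^2,\qquad\E_0\norm{g_t}^2\le9\gamma^2+6qK^2\le\sigma^2 .
\]
So the instance belongs to $\cP(G,\sigma)$. On the event $\{\zeta_{t-1}=0\}$ we have $\Delta_t=(2\gamma^2+qK\gamma)/(\mu t)\le3\gamma^2/(\mu t)$, which proves the second statement.

\medskip\noindent\textbf{The mixture.}
Now draw the $p_t$ independently, equal to $1/2$ with probability $2q$ and to $0$ otherwise. Under this mixture the $\zeta_t$ are independent $\mathrm{Bernoulli}(q)$ variables, exactly as under $\Prob_0$. Given all of them and the seed, the probability that $p_t=1/2$ is $1$ if $\zeta_t=1$ and $q/(1-q)$ if $\zeta_t=0$. It is always at least $q$.

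The hypothesis on $T$ gives $K\gamma/(2\mu T)>\eps$, because $72\sqrt2<102$. By \eqref{eq:coin}, the rule errs whenever it returns an iterate $x_t$ with $t\le T$ and $p_t=1/2$. The returned index is determined by $(\zeta_t)_t$ and the seed. Averaging validity over $p$ therefore gives $\alpha\ge q\,\Prob_0(\tau\le T)$, that is, $\Prob_0(\tau\le T)\le1/2$.\qed

\subsubsection{Proof of Proposition~\ref{prop:range}}

Take $f(x)=\mu x^2/2$, exact gradients and $x_1=0$, so that all observations are zero. The loss $\mu x^2/2-zGx/2$, with $z\sim\mathrm{Bernoulli}(1/(2T))$, produces the same first $T$ observations with probability at least $1/2$. For this loss the origin has suboptimality $G^2/(32\mu T^2)>\eps$. Hence $\Prob(\tau\le T)\le2\alpha$ on the first instance.\qed

\subsection{Proofs of Section~\ref{sec:upper}}

For $s>j$, define
\[
H^j_s=2\eta_s\inner{g_s}{x_j-x_s},\qquad M^j_u=\sum_{s=j+1}^u\bigl(H^j_s-\E[H^j_s\mid\cF_{s-1}]\bigr).
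\]
Convexity gives $\E[H_s^j\mid\cF_{s-1}]\le2\eta_s(\Delta_j-\Delta_s)$. Since the projection is nonexpansive, for all $u\ge j$,
\begin{equation}\label{eq:anchor}
\norm{x_{u+1}-x_j}^2+2\sum_{s=j+1}^u\eta_s(\Delta_s-\Delta_j)\le\sum_{s=j}^u\eta_s^2\norm{g_s}^2+M_u^j .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:calm}}

Each time that violates \eqref{eq:c1} is the right endpoint of an interval on which the mean of $\norm{g_s}^2$ exceeds $\nu^2$. Choosing such intervals greedily from the right covers all these times by disjoint intervals. There are therefore at most $Q_{4T}/\nu^2$ of them, and \eqref{eq:c1} fails at $t$ with probability at most $4\sigma^2/\nu^2$.

Suppose \eqref{eq:c2} fails at lag $n'$. Let $n\le m$ be the power of two with $n'\le n<2n'$, and put $j=t-n>T$. By the triangle inequality,
\[
\max_{j\le u<t}\norm{x_{u+1}-x_j}^2>y\coloneqq\tfrac18\eta^2\nu^2n\log(em).
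\]
For fixed $t$ and $n$, stop \eqref{eq:anchor} at the first $u$ with $\norm{x_{u+1}-x_j}^2>y$, or at $t-1$ if there is none, and take expectations. By \eqref{eq:eta} and $\Delta_s\ge0$, the displayed event has probability at most
\[
\frac1y\Bigl(4\eta n\,\E\Delta_{t-n}+4\eta^2\sum_{s=t-n}^{t-1}\E\norm{g_s}^2\Bigr).
\]
Now average over $t$. Lemma~\ref{lem:avg}(i) bounds the mean of $\E\Delta_{t-n}$ by $4\eta\sigma^2$, and the mean of the sum is at most $4n\sigma^2$. The result is at most $256\sigma^2/(\nu^2\log(em))$. There are at most $2\log(em)$ values of $n$, which completes the proof.\qed

\subsubsection{Proof of Proposition~\ref{prop:rand}}

For a large universal constant $C_1$, put
\[
\Lambda=\log\frac{eG}{\nu\beta},\qquad\Gamma=\min\left\{G,\sqrt{\frac{\nu^2+G^2/T}\beta}\right\},\qquad\theta=C_1\Lambda^2\eta\nu\Gamma .
\]
Then $\Lambda\ge1$, $\Gamma\ge\nu$ and $\theta\ge2\eta\nu^2$. We show that raising a level of suboptimality by $12\theta$ halves the time that the run spends above it on the way to calm times, up to an error of $\beta T/8$ in expectation.

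\medskip\noindent\textbf{The base level.}
If a calm time exists, then $Q_{3T}\le4T\nu^2$. Take $Y$ from Lemma~\ref{lem:avg}(ii) with $Q=4T\nu^2$ and $L=\log(4/\beta)$, and set
\[
a_0=\frac{Y}{2T^2}\lesssim\Lambda^2\Bigl(\eta\nu^2+\frac{G^2}{\mu T^2}\Bigr),\qquad\Omega_0=\Bigl\{\min_{2T<j\le3T}\Delta_j\le a_0\Bigr\}.
\]
If $\Omega_0$ fails, then $\sum_{s\le3T}s\Delta_s>Y$. So the probability that a calm time exists and $\Omega_0$ fails is at most $\beta/4$.

\medskip\noindent\textbf{Excursions.}
Fix $a\ge a_0$. An \emph{excursion above $a$} is an interval $(j,t]$ with $2T<j<t$ such that $\Delta_j\le a$, $\Delta_s>a$ for all $s\in(j,t]$, and $t$ is calm. For each $j$ we keep only the longest such interval, so excursions are disjoint. Let $N(a)$ be their total length on $\Omega_0$, and let $N(a)=0$ otherwise. On $\Omega_0$, every calm time $t$ with $\Delta_t>a$ lies in an excursion above $a$, and every excursion above a higher level is contained in one above $a$.

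The \emph{scale} of $(j,t]$ is the power of two $n$ with $t-j\le n<2(t-j)$. It is at most $2T$. By \eqref{eq:c1},
\begin{equation}\label{eq:energy}
\sum_{s=j+1}^t\norm{g_s}^2\le\nu^2n,\qquad\sum_{s=j}^t\eta_s^2\norm{g_s}^2\le2\eta^2\nu^2n\le\eta\theta n .
\end{equation}
Call the excursion \emph{regular} if $M^j_u<\eta\theta n$ for all $u\in(j,t]$. For a regular excursion, \eqref{eq:anchor}, \eqref{eq:energy} and \eqref{eq:eta} give
\[
\sum_{s=j+1}^t(\Delta_s-a)\le3\theta n\le6\theta(t-j).
\]
All terms are positive, so at most half of them exceed $12\theta$. Writing $I(a)$ for the total length of the irregular excursions, we obtain
\begin{equation}\label{eq:halving}
N(a+12\theta)\le\tfrac12N(a)+I(a).
\end{equation}

\medskip\noindent\textbf{Irregular excursions.}
We claim that $\E I(a)\le\beta T/8$. Let $(j,t]$ be irregular with scale $n$, and let $u$ be the first time with $M_u^j\ge\eta\theta n$. Then $\norm{x_s-x_j}\le r_n$ for all $s\in(j,u]$, where
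\[
r_n^2=\begin{cases}8\Lambda\eta^2\nu^2n,&n\le m,\\ 2\eta\theta n,&n>m.\end{cases}
\]
For $n\le m$, this follows from \eqref{eq:c2}, the triangle inequality through $x_t$, and $\log(em)\le2\Lambda$. For $n>m$, it follows from \eqref{eq:anchor} at time $s-1$ and \eqref{eq:energy}.

For each $j\in(2T,4T)$, each scale $n$ and each $s\in(j,4T]$, let $H_s^{j,n}$ be $H_s^j$ times the indicator of the event
\[
\Bigl\{\Delta_j\le a<\min_{j<i\le s}\Delta_i,\quad\norm{x_s-x_j}\le r_n,\quad Q_{s-1}\le4T\nu^2\Bigr\}\in\cF_{s-1}.
\]
On an irregular excursion these indicators equal one up to time $u$. Such an excursion therefore implies the event of Lemma~\ref{lem:mart} for $(H_s^{j,n})_s$, with
\[
x=\eta\theta n,\qquad c=2\eta Gr_n,\qquad w=4\eta^2\nu^2r_n^2n,\qquad\kappa_n=\min\Bigl\{\frac{\theta^2n}{4\nu^2r_n^2},\frac{\theta n}{2Gr_n}\Bigr\}.
\]
Its length is at most $n$, so the second bound of that lemma gives
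\begin{equation}\label{eq:irregular}
\E I(a)\le\sum_{j,n}\frac{64\,e^{-\kappa_n/8}}{\eta^2\theta^2n}\ \E\sum_s\bigl(H_s^{j,n}\bigr)^2 .
\end{equation}

For each $s$, at most one $j$ has a nonzero indicator. For this $j$, put $D=\norm{x_s-x_j}$, so that $(H_s^{j,n})^2\le4\eta^2\norm{g_s}^2D^2\mathbf 1\{D\le r_n\}$. For any $R>0$, the sum of $D^2/n$ over the powers of two with $D^2\le Rn$ is at most $2R$. Also, the sum of $\norm{g_s}^2$ over the times with $Q_{s-1}\le4T\nu^2$ is at most $V\coloneqq4T\nu^2+G^2$.

Let $\kappa'$ and $\kappa''$ be the infima of $\kappa_n$ over the scales $n\le m$ and $n>m$, respectively. Then \eqref{eq:irregular} yields
\begin{equation}\label{eq:two}
\E I(a)\le\frac{512V}{\theta^2}\Bigl(8\Lambda\eta^2\nu^2e^{-\kappa'/8}+2\eta\theta e^{-\kappa''/8}\Bigr)\le\frac{4096}{C_1}\Bigl(\frac{V}{\Gamma^2}e^{-\kappa'/8}+\frac V{\nu^2}e^{-\kappa''/8}\Bigr).
\end{equation}
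Note that $V\le5TG^2$. For large $C_1$, each term in the last parentheses is at most $5\beta T$:
\begin{itemize}
\item If $\Gamma<G$, then $V/\Gamma^2\le4\beta T$. If $\Gamma=G$, then $\kappa'\ge\min\{C_1^2\Lambda^3/32,\,C_1\Lambda^{3/2}/6\}\ge8\Lambda$, so $e^{-\kappa'/8}\le\beta$.
\item A scale $n>m$ satisfies $n>G^2/\nu^2$, because $n\le2T$. Hence $\kappa''\ge\sqrt{\theta/(8\eta\nu^2)}\ge16\Lambda$, so $e^{-\kappa''/8}\le\beta\nu^2/G^2$.
\end{itemize}
Enlarging $C_1$ in \eqref{eq:two} proves the claim.

\medskip\noindent\textbf{Iteration.}
Apply \eqref{eq:halving} $p=\lceil\log_2(8/\beta)\rceil\lesssim\Lambda$ times, starting from $N(a_0)\le2T$. This gives
\[
\E N(a_0+12\theta p)\le2^{1-p}T+\beta T/4\le\beta T/2 .
\]
An independent uniform time is therefore calm with $\Delta_t>a_0+12\theta p$ with probability at most $\beta/4+\beta/2$. Finally, $a_0+12\theta p\le\cE(T,\nu,\beta)$.\qed

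\subsubsection{Proof of Theorem~\ref{thm:rand}}

\noindent\textbf{Lower bound.}
Suppose that, for every integer $1\le T\le X$, some instance in $\cP(G,\sigma)$ has $\Prob(\tau\le T)\le1/2$. Then $\sup\E\tau\ge X/2$: take $T=\lfloor X\rfloor$ if $X\ge1$, and use $\tau\ge1$ otherwise. Apply this to Theorem~\ref{thm:window}(ii) with $k=1$, Theorem~\ref{thm:single} and Proposition~\ref{prop:range}. The inequality $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ gives the result.

\medskip\noindent\textbf{Upper bound.}
Validity follows from Proposition~\ref{prop:rand} and $\sum_i\alpha_i=\alpha$. Fix an instance in $\cP(G,\sigma)$, put $\Lambda=\log(eG/(\sigma\alpha))$, and let $i_\star$ be the largest $i$ with $\nu_i\ge\sigma$. For $i\le i_\star$, both $i+2$ and $\log(eG/(\nu_i\alpha_i))$ are at most $C\Lambda$. Solve $\cE(T,\nu_i,\alpha_i)\le\eps$ term by term, using $\sqrt{\nu_i^2+G^2/T}\le\nu_i+G/\sqrt T$ and $\alpha_i\ge\alpha/(i+2)^2$. This gives
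\[
T_i\lesssim\Lambda^4\Phi^{\mathrm{rand}}(\nu_i)\le\Lambda^4(\nu_i/\sigma)^2\,\Phi^{\mathrm{rand}}(\sigma).
\]
Evaluate all tests on the unstopped run. The test at level $0$ always passes. Considering the largest passing level $i\le i_\star$, we get
\begin{equation}\label{eq:tau}
\tau\le4T_{i_\star}+\sum_{i<i_\star}4T_i\,\mathbf 1\{\text{level }i+1\text{ fails}\}.
\end{equation}
By Lemma~\ref{lem:calm}, level $i+1$ fails with probability at most $C\sigma^2/\nu_i^2$. Also $\nu_{i_\star}<2\sigma$. Each of the $i_\star+1\lesssim\Lambda$ terms in \eqref{eq:tau} thus has expectation at most $C\Lambda^4\Phi^{\mathrm{rand}}(\sigma)$.\qed

\subsubsection{Proof of Proposition~\ref{prop:det}}

Put $\Lambda=\log(eT/\beta)$ and $L=\log(eT^2/\beta)\le2\Lambda$. For $t\in(3T,4T]$ and $n\le T$, let $A_{t,n}$ be the average of $\Delta_s$ over $s\in(t-n,t]$, with weights proportional to $\eta_s$.

Fix $t$ and $n$, and put $j=t-n>2T$ and $r=2\eta\nu\sqrt{n\Lambda}$. If $t$ is calm, then $\norm{x_s-x_j}\le r$ for all $s\in(j,t]$. Apply the first bound of Lemma~\ref{lem:mart} to $H_s^j\mathbf 1\{\norm{x_s-x_j}\le r\}$, with
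\[
c=2\eta Gr,\qquad w=4\eta^2\nu^2r^2n,\qquad x=2\sqrt{wL}+4cL .
\]
Here $\kappa\ge4L$. A union bound over the $T^2$ pairs $(t,n)$ shows that, outside an event of probability at most $\beta/2$, we have $M_t^{j}<x$ whenever $t$ is calm. Then \eqref{eq:anchor} and \eqref{eq:c1} give
\[
A_{t,n}\le\Delta_{t-n}+\delta_n,\qquad\delta_n\coloneqq C\Lambda^{3/2}\eta\Bigl(\nu^2+\frac{G\nu}{\sqrt n}\Bigr).
\]
For $n<T$, the average $A_{t,n+1}$ is a convex combination of $A_{t,n}$ and $\Delta_{t-n}$, with weight at most $3/n$ on the latter. Hence $A_{t,n}\le A_{t,n+1}+3\delta_n/n$.

Apply Lemma~\ref{lem:avg}(ii) with $Q=4T\nu^2$ and the same $L$. Outside a further event of probability at most $\beta/2$, every calm $t$ has $A_{t,T}\le3Y/(2T^2)$. By convexity and telescoping,
\[
f(\bar x_{t,k})-f(x^\star)\le A_{t,\min\{k,T\}}\le\frac{3Y}{2T^2}+\sum_{k\le n<T}\frac{3\delta_n}{n}\le\cE_k(T,\nu,\beta).
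\]
This proves the proposition.\qed

\subsubsection{Proof of Theorem~\ref{thm:det}}

The lower bound follows from Theorem~\ref{thm:window}(i), (iii) and Proposition~\ref{prop:range}, as in the proof of Theorem~\ref{thm:rand}.

By Proposition~\ref{prop:det}, level $i\ge1$ causes an error with probability at most $\alpha_i$. For level $0$, apply Proposition~\ref{prop:rand} with $\nu=G$ and $\beta=\alpha_0/T_0$. Every time is then calm, so $\Prob(\Delta_{4T_0}>\eps)\le T_0\beta=\alpha_0$. The rule is therefore valid.

Let $\Lambda$ be the logarithm in the statement, and define $i_\star$ as before. Since $1\le\Phi_k^{\mathrm{det}}(\nu_i)\le3G^2/(\mu\eps)$, the definitions of the $T_i$ give
\[
T_i\lesssim\Lambda^3\Phi_k^{\mathrm{det}}(\nu_i)\le\Lambda^3(\nu_i/\sigma)^2\,\Phi_k^{\mathrm{det}}(\sigma),\qquad0\le i\le i_\star .
\]
Say that a level $i\ge1$ fails if its epoch contains no calm time. By Lemma~\ref{lem:calm}, this has probability at most $C\sigma^2/\nu_i^2$. Inequality \eqref{eq:tau} holds again, and taking expectations gives $\E\tau\lesssim\Lambda^4\Phi_k^{\mathrm{det}}(\sigma)$.\qed

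\section{Supporting Lemmas}\label{app:lemmas}

The first bound in the next lemma is standard. The second multiplies it by a Chebyshev factor, which allows the sum over all starting times in \eqref{eq:irregular}.

\begin{lemma}[Martingale tail bounds]\label{lem:mart}
Let $H_1,\dots,H_N$ be adapted, with $|H_s|\le c$. Put $M_t=\sum_{s\le t}(H_s-\E[H_s\mid\cF_{s-1}])$ and $W_t=\sum_{s\le t}H_s^2$. For $x,w>0$ and $\kappa=\min\{x^2/w,x/c\}$,
\[
\Prob(\exists t:\ M_t\ge x,\ W_t\le w)\le\min\Bigl\{e^{-\kappa/4},\ \frac{64\,\E W_N}{x^2}\,e^{-\kappa/8}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\kappa/(2x)\le1/(2c)$. We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$, so $S_t=\exp(\lambda M_t-\lambda^2W_t)$ is a nonnegative supermartingale; see \cite{FGL} or \cite[Lemma~3.2]{ALBJ}. Since $\lambda w\le x/2$, the event in question implies $S_t\ge e^{\kappa/4}$. Ville's inequality gives the first bound.

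If $\kappa\le2$, the second bound follows from Kolmogorov's inequality and $\E M_N^2\le\E W_N$. Otherwise $\lambda x>1$, and any time $t$ realizing the event is at least $\rho=\inf\{s:\lambda M_s\ge1\}$. Kolmogorov's inequality gives $\Prob(\rho\le N)\le\lambda^2\E W_N$. The increments of $\lambda M$ are at most $1$, so $S_\rho\le e^2$. Applying Ville's inequality from time $\rho$ bounds the probability by
\[
\frac{\kappa^2\,\E W_N}{4x^2}\,e^{2-\kappa/4}.
\]
The inequality $\kappa^2e^{-\kappa/8}\le256e^{-2}$ finishes the proof.
\end{proof}

Part (i) of the last lemma is the argument of \cite{LSB}. Part (ii) is a fixed-threshold form of the empirical Bernstein argument of \cite{ALBJ}.

\begin{lemma}[Weighted suboptimality]\label{lem:avg}
Suppose Assumption~\ref{ass:main} holds.
\begin{itemize}
\item[(i)] For every $t$, $\E\sum_{s\le t}s\Delta_s\le\E Q_t/\mu$.
\item[(ii)] For $Q>0$, $L\ge1$ and $Y=512(QL+G^2L^2)/\mu$,
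\[
\Prob\Bigl(\exists t:\ Q_t\le Q,\ \sum_{s\le t}s\Delta_s>Y\Bigr)\le e^{-L}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $Z_s=\norm{x_s-x^\star}^2$, which is at most $G^2/\mu^2$ by strong convexity. Let $H_s=s\inner{g_s}{x^\star-x_s}$, with centered partial sums $M_t$. Combine
\[
Z_{s+1}\le Z_s+2\eta_sH_s/s+\eta_s^2\norm{g_s}^2\qquad\text{and}\qquad\E[H_s\mid\cF_{s-1}]\le-s\bigl(\Delta_s+\tfrac\mu2Z_s\bigr),
\]
multiply by $s/(2\eta_s)$, and sum. The distance terms telescope, giving
\[
\Psi_t\coloneqq\sum_{s\le t}s\Delta_s+\frac\mu4t(t+1)Z_{t+1}\le\frac{Q_t}\mu+M_t .
\]
Taking expectations proves (i).

For (ii), let $\rho$ be the first time with $\Psi_t>Y$. For $2\le s\le\rho$ we have $s^2Z_s\le8\Psi_{s-1}/\mu\le8Y/\mu$, and the same bound holds for $s=1$. On the event in (ii), $\rho$ is finite, $Q_\rho\le Q$ and $M_\rho\ge Y/2$. Apply the first bound of Lemma~\ref{lem:mart} to $H_s\mathbf 1\{s\le\rho\}$, with $x=Y/2$, $c=G\sqrt{8Y/\mu}$ and $w=8YQ/\mu$, and let $N\to\infty$. Here
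\[
\kappa=\min\Bigl\{\frac{\mu Y}{32Q},\ \frac1G\sqrt{\frac{\mu Y}{32}}\Bigr\}\ge4L,
\]
which proves (ii).
\end{proof}

\end{document}
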